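# From subspaces to flat submanifolds: degrees of freedom, and sample complexity in the analytic case

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, for all $d,c\ge1$, the number of variables in the arbitrary functions on which a flat $d$-dimensional submanifold of $\mathbb R^{d+c}$ depends. It is the largest integer $\tau\le d$ with $\binom\tau2<c$, roughly $\min(d,\sqrt{2c})$. Precisely, the $k$-jets of smooth flat immersions have a Zariski closure of dimension $\Theta(k^\tau)$, with no nondegeneracy assumption. We then consider real-analytic isometric embeddings of connected Euclidean domains, with fixed bounds on their holomorphic extension, self-approach and sampling density. With high probability, $N$ noiseless random samples determine the isometric parameterization to within $\exp(-\kappa N^{1/\tau})$. If the bounds are sufficiently generous, no estimator can guarantee $\exp(-CN^{1/\tau})$. The constants depend on $d$, $c$ and the bounds, and no claim is made about computational cost.

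&nbsp;

In isometric nonlinear dimensionality reduction (NLDR), the data lie on a bent but unstretched copy $\mathcal M\subset\mathbb R^D$ of a region of $\mathbb R^d$, and one wants the coordinates they had before the bending [18, 10]. If $\mathcal M$ is a subspace, $d+1$ generic points settle the matter. Brand [6] showed that finitely many points still give an exact answer when $\mathcal M$ is locally a product of planar quadrics. Such a patch has finitely many parameters, and these determine its arc lengths. For other flat manifolds his model is a low-order approximation. How many parameters does an arbitrary flat patch need at order $k$, and how quickly can a finite sample approach exactness?

Two lines of earlier work bear on these questions.

1. For $C^2$ manifolds sampled to resolution $\varepsilon$, Arias-Castro and Chau [3] showed that the optimal worst-case error is of order $\varepsilon^2$. For general $C^k$ manifolds, Aamari, Berenfeld and Levrard [1] estimate geodesic distances at the optimal rate $N^{-k/d}$, up to logarithms. These rates treat a patch as an arbitrary function of $d$ variables, with about $k^d$ Taylor coefficients up to order $k$.

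2. In codimension $c=D-d<d$, flat submanifolds are ruled [8, 9]. For $c=d\ge2$, Cartan [8] showed that the nondegenerate ones depend on functions of two variables. Berger, Bryant and Griffiths [4] bound the generality of isometric embeddings under a genericity hypothesis on the second fundamental form. These counts leave out the degenerate solutions, and for $c>d$ even the pointwise solutions of the flat Gauss equation are only partly classified [17].

Both questions turn out to be governed by the number
$$\tau\doteq\max\Big\{m\le d:\binom m2<c\Big\}=\min\Big(d,\Big\lfloor\tfrac{1+\sqrt{8c-7}}2\Big\rfloor\Big).$$

1. Smooth flat patches, degenerate or not, have $\Theta(k^\tau)$ parameters at order $k$ (Theorem 2). The reason is that their coordinate functions all satisfy one algebraic differential equation along any $\tau+1$ axes (Theorem 1). The proof does not classify second fundamental forms.

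2. In the bounded analytic class of Section 1, $O(\log^\tau(1/\varepsilon))$ noiseless random samples recover the isometric coordinates and the manifold to accuracy $\varepsilon$ (Theorem 3). When the bounds defining the class are generous enough, this order is necessary even for one geodesic distance (Theorem 4).

Several tools are borrowed. Leaders, separants and the counting of jets come from Ritt–Kolchin differential algebra [14], and linearization by Kähler differentials from Johnson [13]. We use Janet's evolution equations [12], and solve an underdetermined linear system algebraically in the spirit of Gromov [11]. The count of sign patterns adapts Warren's [20]. That the dimension of a solution set controls learning from random measurements is a familiar principle; see [15, 2] for recent instances. The main new step is to compute that dimension for flat submanifolds.

## 1 Preliminaries

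Fix $d,c\ge1$ and $D=d+c$. Subscripts on maps denote partial derivatives, and the dot product is bilinear, even on complex vectors. A *flat immersion* is a smooth map $f$ from an open subset of $\mathbb R^d$ to $\mathbb R^D$ with
$$f_i\cdot f_j=\delta_{ij}.\tag{1}$$
Differentiating (1) gives $f_l\cdot f_{ij}=0$ for all $i,j,l$. Balls $B(y,s)$ are complex unless called real.

Fix $\rho>0$ and $L\ge1$. A map $f$ is *admissible* on a set $\Omega\subset\mathbb R^d$ if:

- it is holomorphic with $|f|\le L$ on the complex $\rho$-neighborhood of $\Omega$;
- on the real points of that neighborhood it is a flat immersion with $|f(y)-f(y')|\ge|y-y'|/L$.

A *model* consists of a probability measure $\mu$ with connected support $\Omega$ and a map $f$ admissible on $\Omega$. We require that $\mu$ have density at most $L$, and that $\mu(B(y,s))\ge s^d/L$ for $y\in\Omega$ and $s\le\rho$. The domain may be nonconvex and have holes. Its diameter is at most $2L^2$.

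One observes $x_i=f(y_i)$ for $N$ independent points $y_i$ drawn from $\mu$. The map, the measure and the $y_i$ are unknown. The letters $C$ and $\kappa$ denote large and small positive constants, which depend only on $d,D,\rho,L$ unless we say otherwise.

We use the $\varepsilon$-net theorem in the following form [5]. Suppose a class of sets cuts at most $G$ subsets out of any $2N$ points, and $N\ge8/p$. Then the probability that some member of measure at least $p$ contains no sample is at most $2G\,2^{-pN/2}$. We also use a classical property of analytic functions (see [19]).

**Proposition 1.** *(Propagation) Let $h$ be holomorphic with $|h|\le M$ on $B(y,\rho'')$, where $y$ is real, and let $\rho'<\rho''$. If $|h|\le\eta\le1$ on a real subset of $B(y,\rho')$ of volume at least $a>0$, then $|h|\le C\eta^\kappa$ on $B(y,\rho')$. Here $C,\kappa$ depend only on $d,\rho',\rho'',M,a$.*

*Proof.* For every small $s$, the subset fills a fraction at least $\kappa_0$ of some cube of side $s$, with $\kappa_0$ independent of $s$. By the Remez inequality [7], the supremum of a polynomial of degree $j$ on the cube is at most $(4d/\kappa_0)^j$ times its supremum on that part. Passing to the concentric complex ball of radius $ds$ costs a further factor $C^j$.

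Applied to the Taylor polynomial of $h$, this gives $|h|\le C^{j+1}(\eta+(Cs)^j)$ on that ball, with $C$ independent of $s$. Fix $s\le1/(2C^2)$ and take $j$ to be a small multiple of $\log(1/\eta)$. The claim follows on one ball of fixed radius. The three circles theorem, applied on complex lines, carries it along a bounded chain of balls. □

## 2 Degrees of freedom via nullspaces

The linearization of (1) along $m$ axes is in effect a matrix of differential operators with $\binom{m+1}2$ rows and $m+c$ columns. An arbitrary function of $m$ variables would supply a right null vector. If there are at least as many rows as columns, there is then a left null vector too. We show that the two are incompatible at second order.

**Theorem 1.** *(Universal equation) Let $m\le d$ and $\binom m2\ge c$. There is a nonzero polynomial $R$, with rational coefficients, in finitely many symbols $\partial^\alpha\varphi$, $\alpha\in\mathbb N^m$, that vanishes whenever $\varphi$ is a coordinate function of a flat immersion and the derivatives are taken along any $m$ of the axes.*

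*Proof.* By symmetry it suffices to treat the first coordinate $f^1$ and the first $m$ axes. Suppose there is no such $R$. Throughout the proof, $i,j\le m$ and multi-indices lie in $\mathbb N^m$.

*A generic solution.* List the nonzero rational polynomials as $R_1,R_2,\dots$. For each $n$, choose a flat immersion and a point where $R_1\cdots R_n$ does not vanish, and take the Taylor series there. This sequence defines $f\in\mathbb K^D$, where $\mathbb K$ is a nonprincipal ultrapower of the fraction field of $\mathbb R[[y_1,\dots,y_d]]$. The field $\mathbb K$ has $d$ commuting derivations, and a sum of squares in $\mathbb K$ vanishes only if every term does. The vector $f$ satisfies (1), and the elements $\partial^\alpha f^1$ are algebraically independent over $\mathbb Q$.

*A right null vector.* The ring $\mathcal D=\mathbb K[\partial_1,\dots,\partial_m]$ of differential operators is a left and right Ore domain [16]. It therefore has a skew field of fractions $\mathcal Q$, in which denominators can be cleared on either side. We write operators with coefficients on the left, and obtain their symbols by replacing $\partial$ with $\xi$.

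The space $\mathcal E$ of Kähler differentials of $\mathbb K/\mathbb Q$ is a left $\mathcal D$-module with $\partial_i\,\mathrm da=\mathrm d\,\partial_ia$ [13]. Algebraically independent elements have linearly independent differentials, so no nonzero operator annihilates $\mathrm df^1$. Hence some left $\mathcal Q$-linear functional $\lambda$ on $\mathcal Q\otimes_{\mathcal D}\mathcal E$ is nonzero on $\mathrm df^1$. Multiplying $\lambda$ on the right by a common denominator, we obtain a nonzero column $A=\lambda(\mathrm df)\in\mathcal D^D$ with this property:

(∗) Every $\mathbb K$-linear relation among the components of the $\mathrm d\,\partial^\alpha f$ also holds among those of the $\partial^\alpha A$.

Let $a(\xi)\ne0$ be the homogeneous part of top degree of the symbol of $A$.

Let $n_1,\dots,n_c$ be a basis of the orthogonal complement of $f_1,\dots,f_d$. The $\binom{m+1}2>c$ vectors $f_{ij}$ lie in this complement, so $\sum s_{ij}f_{ij}=0$ for some nonzero symmetric matrix $(s_{ij})$. Applying $\mathrm d$ to $f_l\cdot f_{ij}=0$ gives $\sum s_{ij}f_l\cdot\mathrm df_{ij}=0$ for all $l\le d$. By (∗),
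$$\Big(\sum s_{ij}\xi_i\xi_j\Big)\,f_l\cdot a(\xi)=0 .$$
Thus $a$ is orthogonal to every $f_l$, and so $n_b\cdot a\ne0$ for some $b$. If we put
$$\pi w\doteq(f_1\cdot w,\dots,f_m\cdot w,\ n_1\cdot w,\dots,n_c\cdot w),$$
it follows that $\pi A\ne0$.

The linearization of (1) along the $m$ axes is
$$\mathcal L_{ij}w\doteq f_i\cdot\partial_jw+f_j\cdot\partial_iw=\partial_j(f_i\cdot w)+\partial_i(f_j\cdot w)-2f_{ij}\cdot w .$$
So $\mathcal L=\mathcal L'\pi$ for a $\binom{m+1}2\times(m+c)$ matrix $\mathcal L'$ over $\mathcal D$. By (1) and (∗), $\mathcal L'\pi A=0$.

*A left null vector.* The rank of $\mathcal L'$ over $\mathcal Q$ is therefore less than $m+c\le\binom{m+1}2$. So there are operators $P_{ij}=P_{ji}\in\mathcal D$, not all zero, with $\sum P_{ij}\mathcal L_{ij}=0$. Define
$$b(\xi,\eta)\doteq\sum_{i,j}P_{ij}(\xi+\eta)\,\xi_i\eta_j=\sum b_{\alpha\beta}\,\xi^\alpha\eta^\beta .$$
This polynomial is symmetric in $\xi$ and $\eta$. It is nonzero, because the part of $b(\xi,\zeta-\xi)$ that is quadratic in $\xi$ is $-\sum P_{ij}(\zeta)\xi_i\xi_j$. By the Leibniz rule, $\sum P_{ij}\mathcal L_{ij}w=2\sum b_{\alpha\beta}\,\partial^\alpha f\cdot\partial^\beta w$, so
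$$\sum_\alpha b_{\alpha\beta}\,\partial^\alpha f=0\quad\text{for every }\beta.\tag{2}$$

*The second variation.* Let $X,X'$ be any derivations of $\mathbb K$. They need not commute with the $\partial_i$. Write $(\xi+\eta)^\gamma\xi_i\eta_j=\sum e_{\alpha\beta}\xi^\alpha\eta^\beta$, with integer coefficients. Then
$$\sum e_{\alpha\beta}\,\partial^\alpha f\cdot\partial^\beta f=\partial^\gamma(f_i\cdot f_j)\in\{0,1\}.$$
Apply $XX'$ to these identities, and then form the $\mathbb K$-linear combination that turns the $e_{\alpha\beta}$ into $b_{\alpha\beta}$. The terms in which both derivations fall on one factor vanish by (2) and symmetry. This leaves
$$\sum b_{\alpha\beta}\,X(\partial^\alpha f)\cdot X'(\partial^\beta f)=0.\tag{3}$$

Derivations of $\mathbb K$ correspond to $\mathbb K$-linear functionals on $\mathcal E$. By (∗), for each $\xi\in\mathbb Q^m$ there is a derivation $X_\xi$ that sends every $\partial^\alpha f$ to the symbol of $\partial^\alpha A$ evaluated at $\xi$. That symbol is $\xi^\alpha a(\xi)$ plus terms of lower degree.

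With $X=X_\xi$ and $X'=X_\eta$, equation (3) holds for all rational $\xi,\eta$, so it is a polynomial identity. Its part of top degree reads
$$b_{\rm top}(\xi,\eta)\;a(\xi)\cdot a(\eta)=0 .$$
Hence $a(\xi)\cdot a(\eta)=0$ identically. Taking $\eta=\xi$ rational gives a vanishing sum of squares, so $a=0$. This is a contradiction. □

### 2.1 Charts for jets

Let $r\ge1$ bound the order of the derivatives in $R$ for $m=\tau+1$. If $\tau=d$, take $r=1$. Call $\beta\in\mathbb N^d$ *free* if at most $\tau$ of its entries exceed $r$. Its *excess* is $e(\beta)=\max(|\beta|-r,0)$. There are $O(j^{\tau-1})$ free indices of excess $j\ge1$.

Introduce a variable $t_\gamma$ of excess $e(\gamma)$ for each free $\gamma$, and a variable $h_S$ of excess $0$ for each set $S$ of $\tau+1$ axes. The excess of a monomial is the sum of the excesses of its factors.

**Proposition 2.** *(Charts) There are finitely many families $(P_\beta)_{\beta\in\mathbb N^d}$ of rational polynomials in these variables with the following properties.*

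1. *$P_\beta$ has degree $O((1+|\beta|)^{d+1})$, and its monomials have excess at most $e(\beta)$.*
2. *Let $\varphi$ be the Taylor series of a coordinate function of a flat immersion. For one of the families, $\partial^\beta\varphi=P_\beta$ for all $\beta$, where $t_\gamma=\partial^\gamma\varphi$ and each $h_S$ is the reciprocal of a nonzero series that is a polynomial in the derivatives of $\varphi$.*

*Proof.* Put $P_\beta=t_\beta$ for free $\beta$. This settles the case $\tau=d$.

Otherwise, order the multi-indices by degree and then lexicographically. For each $S$, consider $R$ along the axes $S$, together with all its nonzero iterated partial derivatives with respect to its arguments. Among those that vanish on $\varphi$, choose $Q_S$ of least degree. Let $\alpha_S$ be the largest index occurring in $Q_S$. By minimality, the partial derivative of $Q_S$ with respect to that argument is nonzero on $\varphi$. Let $h_S$ be its reciprocal. There are finitely many possible choices of the $Q_S$.

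An index $\beta$ that is not free exceeds $r$ on some $S$, so $\beta=\alpha_S+\gamma$ with $\gamma\ne0$. Applying $\partial^\gamma$ to $Q_S(\varphi)=0$ gives $\partial^\beta\varphi=h_ST_\beta$, where $T_\beta$ is a polynomial of degree at most $\deg R$ in derivatives preceding $\beta$. This defines $P_\beta$ recursively.

A factor that receives $g$ of the $|\gamma|$ differentiations has excess at most $\max(g+|\alpha_S|-r,0)$. Since $|\alpha_S|\le r$, each monomial of $T_\beta$ has excess at most $e(\beta)$, and the same follows for $P_\beta$.

Let $\Delta_j$ be the largest degree of a $P_\beta$ with $e(\beta)=j$, so that $\Delta_0=1$. For $j\ge1$, a monomial of $T_\beta$ either has one factor of excess $j$ and the others of excess $0$, or has only factors of excess less than $j$. Passing in order through the $O(j^d)$ indices of excess $j$ gives
$$\Delta_j\le Cj^d+\max\Big\{\sum\Delta_{j_i}:\ 1\le j_i<j,\ \sum j_i\le j\Big\}.$$
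Since $j^d+j(j-1)^d\le j^{d+1}$, induction gives $\Delta_j\le Cj^{d+1}$. □

### 2.2 A flexible family

One codimension beyond the range of Theorem 1, an arbitrary function appears. Part (b) below will be needed for the statistical lower bound.

**Proposition 3.** *(Flexibility) Let $m\ge1$ and $D_0=\binom{m+1}2+1$. There are an analytic flat immersion $f^\circ:\mathbb R^m\to\mathbb R^{D_0}$, a vector $\nu\in\mathbb R^{D_0}$, and polydiscs $\Pi'\subset\Pi$ about $0$ of radius at most $1$, with the following properties.*

*(a) For each holomorphic $\psi$ with $|\psi|\le1$ on $\Pi$, there is a holomorphic solution $f[\psi]$ of (1) on $\Pi'$ with $\nu\cdot f[\psi]_{mm}=\nu\cdot f^\circ_{mm}+\psi$. These solutions are uniformly bounded, are real when $\psi$ is real, and depend holomorphically on $\psi$ in finite-dimensional families. Also $f[0]=f^\circ$.*

*(b) There is a column $A$ of $D_0$ real differential operators, of order at most some $r_0$, with coefficients holomorphic near $\overline\Pi$. At each real $y\in\Pi$, the map $\varphi\mapsto(A\varphi)(y)$ is onto $\mathbb R^{D_0}$. If $\varphi$ is a polynomial divisible by $y_m^{r_0+2}$, the derivative of $f[\psi]$ at $\psi=0$ in the direction $\nu\cdot\partial_m^2(A\varphi)$ is $A\varphi$.*

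*Proof.* Let $W$ be the space of symmetric $m\times m$ matrices with constant diagonal. Its dimension is $c_0=\binom m2+1=D_0-m$. The functions $1$ and $e_ie_j$ ($i<j$) are linearly independent on the cube $\{\pm m^{-1/2}\}^m$, so $W$ has a basis of matrices $ee^\top$ with $e$ in that cube.

For each such $e$ in turn, add an ambient coordinate and roll up the direction $e$:
$$x+te\mapsto(x+e\sin t,\ 1-\cos t),\qquad x\perp e .$$
Each of these maps is isometric and agrees with the inclusion to first order at $0$. Let $f^\circ$ be their composition. Choose an analytic orthonormal normal frame $n_b$ near $0$, and put $B_b=(n_b\cdot f^\circ_{ij})_{ij}$. The matrices $B_b(0)$ form a basis of $W$.

For $u=\sum p_if^\circ_i+\sum q_bn_b$, the linearization of (1) and its symbol equation are
$$\partial_ip_j+\partial_jp_i=2\sum q_b(B_b)_{ij},\qquad\quad \xi p^\top+p\,\xi^\top=2\sum q_bB_b(y).\tag{4}$$
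Each system has $D_0-1$ equations in $D_0$ unknowns. At $y=0$, if $\xi$ has no zero entry, the solutions of the second form the line spanned by
$$p_i=1/\xi_i,\qquad 2\sum q_bB_b(0)=(\xi_i/\xi_j+\xi_j/\xi_i)_{ij}.$$
In particular that system has full rank. The functions $1$ and $\xi_i/\xi_j+\xi_j/\xi_i$ ($i<j$) are linearly independent. So we can choose finitely many $\xi$ whose $p$'s span $\mathbb R^m$ and whose $q$'s span $\mathbb R^{c_0}$. Full rank and both spanning properties persist under small changes of $y$ and of these $\xi$.

Regard the first system in (4) as a matrix over the Ore domain of operators whose coefficients are real meromorphic germs at $0$. It has more columns than rows, so it annihilates a nonzero column $(\mathbf p,\mathbf q)$ of operators. Put $A=\sum f^\circ_i\mathbf p_i+\sum n_b\mathbf q_b$ and $r_0=\max(\operatorname{ord}\mathbf p+1,\operatorname{ord}\mathbf q)$.

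The symbols of $\mathbf p$ in degree $r_0-1$ and of $\mathbf q$ in degree $r_0$ solve the second system and are not both identically zero. Choose a point $y^\circ$ near $0$ where the coefficients are analytic, and perturb the chosen $\xi$, so that this solution is nonzero at each $(y^\circ,\xi)$. Applied to the functions $(\xi\cdot(y-y^\circ))^{r_0}$, the operator $A$ gives values at $y^\circ$ that span the normal space. Applied to the $(r_0-1)$th powers, it gives values whose tangential parts span the tangent space. Surjectivity therefore holds at $y^\circ$, and so nearby.

Move $y^\circ$ to the origin and rotate one of the $\xi$ to the last axis. Full rank in (4) implies that the normal vectors $f^\circ_{ij}$, $i\le j<m$, are independent. Choose $\nu$ so that it forms a basis with these and the $f^\circ_l$ at the origin. Then the equations
$$f_{mm}\cdot f_l=0\ \ (l\le m),\qquad f_{mm}\cdot f_{ij}=f_{im}\cdot f_{jm}\ \ (i\le j<m),\qquad f_{mm}\cdot\nu=f^\circ_{mm}\cdot\nu+\psi\tag{5}$$
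can be solved for $f_{mm}$. Let $f[\psi]$ be their Cauchy–Kovalevskaya solution with the Cauchy data of $f^\circ$ on $y_m=0$. Its Taylor coefficients are real polynomials in those of $\psi$, and one majorant serves for all $|\psi|\le1$. This gives $\Pi'$, the bound, reality and holomorphic dependence.

For $g_{ij}=f_i\cdot f_j$, equations (5) give in succession $\partial_mg_{mm}=0$, $\partial_mg_{im}=0$ and $\partial_m^2g_{ij}=0$ for $i,j<m$. The initial values are those of $f^\circ$, so (1) holds.

Finally, for any map $f$,
$$f_{mm}\cdot f_l=\partial_mg_{ml}-\tfrac12\partial_lg_{mm},$$
$$f_{mm}\cdot f_{ij}-f_{im}\cdot f_{jm}=\tfrac12\big(\partial_i\partial_mg_{jm}+\partial_j\partial_mg_{im}-\partial_i\partial_jg_{mm}-\partial_m^2g_{ij}\big).$$
So $f^\circ$ solves (5) with $\psi=0$, and $A\varphi$ solves the linearization of (5) in the stated direction. Its Cauchy data vanish, and uniqueness for the linear problem proves (b). □

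**Theorem 2.** *(Generality) For $k\ge2$, the Zariski closure of the set of $k$-jets at $0$ of smooth flat immersions from $\mathbb R^d$ to $\mathbb R^{d+c}$, defined near $0$, has dimension between $\binom{k-2+\tau}{\tau}$ and $C_{d,c}\,k^\tau$.*

*Proof.* By Proposition 2, the derivatives of order at most $k$ of a flat immersion, viewed as series, are the value of one of finitely many polynomial maps in $O(k^\tau)$ variables. A real polynomial that vanishes on the real image of such a map vanishes identically when composed with it. It therefore vanishes on those series, and on their constant terms. This gives the upper bound.

For the lower bound, take $m=\tau$ in Proposition 3, whose codimension $\binom\tau2+1$ is at most $c$. Form the product with the identity of $\mathbb R^{d-\tau}$ and pad with zero coordinates. The $(k-2)$-jet of $\psi$ is an affine function of the $k$-jet of the immersion, and it ranges over a set with nonempty interior. □

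## 3 Isometric parameterization from samples

Brand's procedure fits a flat model to the data and reads off its coordinates. We do the same with the whole admissible class. A *$\sigma$-fit* consists of points $\hat y_1,\dots,\hat y_N\in\mathbb R^d$ and a map $g$, admissible on $\{\hat y_1,\dots,\hat y_N\}$, with $|g(\hat y_i)-x_i|\le\sigma$ for all $i$. The truth is a $0$-fit.

### 3.1 Generalization

Warren's bound [20] would lose a logarithm here, so we use a weighted version.

**Proposition 4.** *(Sign patterns) Give the variables $t_1,\dots,t_n$ positive integer weights $w_j\le K$. Let $p_1,\dots,p_M$, with $M\ge n$, be real polynomials of weighted degree at most $K$. As $t$ ranges over $\mathbb R^n$, the set $\{i:p_i(t)>0\}$ takes at most $(8eM/n)^n\prod_j(K/w_j)$ values.*

*Proof.* Choose a witness $t$ for each value. Subtract small generic positive constants from the $p_i$. The witnesses keep their sets, and no $p_i$ vanishes at a witness. By Sard's theorem, the gradients $\nabla p_i$, $i\in I$, are independent on $Z_I=\{p_i=0,\ i\in I\}$ for every $I$. In particular $Z_I$ is empty if $|I|>n$. Choose $a$ so that $|t-a|^2$ has only nondegenerate critical points on every $Z_I$.

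For each witness, minimize $|t-a|$ over the closed set where every $p_i$ is zero or has the sign it has at the witness. A minimizer is critical on $Z_I$, where $I$ lists the polynomials vanishing there. It arises from at most $2^n$ witnesses, and it gives a nonsingular solution of
$$p_i(t)=0\ \ (i\in I),\qquad t-a=\sum_{i\in I}\lambda_i\nabla p_i(t).$$
Give each $\lambda_i$ weight $K$, and replace each variable of weight $w$ by a generic constant plus the $w$th power of a new variable. The equations now have degree at most $2K$. Each nonsingular solution lifts to $K^{|I|}\prod w_j$ nonsingular complex solutions. By Bézout's theorem there were at most $4^n\prod(K/w_j)$ to begin with. There are at most $(eM/n)^n$ sets $I$. □

**Theorem 3.** *(Recovery) For every model and $N\ge C$, the following holds with probability at least $1-Ce^{-\kappa N}$. For every $\sigma\le\kappa$ and every $\sigma$-fit, there is a Euclidean isometry $E$ of $\mathbb R^d$ such that*
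$$\max_i|\hat y_i-Ey_i|+\sup_{y\in\Omega}|g(Ey)-f(y)|\le C\big(e^{-\kappa N^{1/\tau}}+\sigma^\kappa\big).$$

*Proof.* We approximate flat patches by a small family of polynomial graphs, match one patch of the fit to the truth, and continue analytically.

*Polynomial graphs.* Let $g$ be admissible on a set containing $\hat y$. By the Cauchy–Binet formula, we can split the ambient coordinates as $x=(x',x'')\in\mathbb R^d\times\mathbb R^c$ so that $|\det Dg'(\hat y)|\ge\binom Dd^{-1/2}$. The inverse function theorem gives constants $\rho_1,\rho_2$ and a holomorphic inverse
$$\chi:B(g'(\hat y),5\rho_1)\to B(\hat y,\rho/2)$$
of $g'$, real on real points, with $\chi(g'(y))=y$ for $|y-\hat y|\le\rho_2$. The patch is the graph of $v=g''\circ\chi$.

Choose a real point near $\hat y$ at which the formulas of Proposition 2, for all coordinates of $g$, have nonzero denominators. We may assume that its image $z_0$ under $g'$ is within $\rho_1$ of $g'(\hat y)$. Let $V$ be the Taylor polynomial of $v$ of degree $k$ at $z_0$. Cauchy's estimates give
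$$|v-V|\le3L(3/4)^k\quad\text{on }B(g'(\hat y),2\rho_1).$$

Put $Z=(Dg')^{-1}$. We have $\nabla_{x'}=Z^\top\nabla_y$ and $\partial Z=-Z(\partial Dg')Z$. So the Taylor coefficients of $V$ are universal polynomials of degree $O(k)$ in $Z$ and the derivatives of $g$. Their monomials have excess at most $k$, where the entries of $Z$ have excess $0$.

Now substitute Proposition 2. For fixed $x$, the expression $|x''-V(x')|^2-\eta^2$ becomes a polynomial in $O(k^\tau)$ variables: the free derivatives, the $h_S$, the entries of $Z$, and $\eta$, which also has excess $0$. Its degree is at most an integer $\Delta=O(k^{d+2})$, and its monomials have excess at most $2k$. No bound on the size of the $h_S$ will be needed.

Give weight $1$ to the boundedly many variables of excess $0$, give weight $j\Delta$ to those of excess $j\ge1$, and put $K=3k\Delta$. Then
$$\sum\log(K/w)\le C\log K+C\sum_{j=1}^kj^{\tau-1}\log(3k/j)\le Ck^\tau .$$
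There are boundedly many choices of splitting and of charts. Let $k=\lfloor\kappa_1N^{1/\tau}\rfloor$ with $\kappa_1$ small. By Proposition 4, the sets $\{x:|x''-V(x')|^2>\eta^2\}$, for all real values of the variables, cut at most $\exp(Ck^\tau\log(CN/k^\tau))$ subsets out of any $2N$ points.

Fix $y_*\in\Omega$ and a small constant $s\le\rho/16$. Let $U$ be the real ball of radius $s$ about $y_*$, and let $p=s^d/(2L)$, so that $\mu(U)\ge2p$. Choose $\kappa_1$ so small that the count above is at most $2^{pN/4}$. By the $\varepsilon$-net theorem and a covering of $\Omega$, with probability at least $1-Ce^{-\kappa N}$:

1. every set $\{y\in U:|f''(y)-V(f'(y))|>\eta\}$ that contains no $y_i$ has measure less than $p$;
2. every point of $\Omega$ is at distance less than $s$ from some $y_i$.

*One patch.* Assume both statements, and take any $\sigma$-fit. Relabel so that $y_1\in U$, and apply the construction above at $\hat y=\hat y_1$. If $s$ and $\sigma$ are small enough, every $y_i\in U$ has $|\hat y_i-\hat y_1|\le L(2s+2\sigma)\le\rho_2$. Also $f'$ maps $B(y_*,3s)$ into $B(g'(\hat y_1),2\rho_1)$.

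The function $h=f''-v\circ f'$ is thus holomorphic and bounded on $B(y_*,3s)$, and it is $O(\sigma)$ at the samples in $U$. Put $\eta=C(\sigma+(3/4)^k)$. By statement 1, $|h|\le2\eta$ on a subset of $U$ of volume at least $p/L$.

Call a quantity *negligible* if it is at most $C\eta^\kappa$. The constants here will change only a bounded number of times. By Proposition 1, $h$ is negligible on $B(y_*,2s)$.

The map $T=\chi\circ f'$ satisfies $g\circ T=f-(0,h)$. Both $f$ and $g$ satisfy (1), so $G_{ij}=T_i\cdot T_j-\delta_{ij}$ and its first derivatives are negligible on $U$. Since
$$2\,T_{ij}\cdot T_l=\partial_iG_{jl}+\partial_jG_{il}-\partial_lG_{ij},$$
so are the second derivatives of $T$. Hence $T-E$ is negligible on $U$ for some Euclidean isometry $E$. It follows that $g\circ E-f$ is negligible on $U$. Since $T(y_1)=\hat y_1+O(\sigma)$, the difference $Ey_1-\hat y_1$ is negligible too.

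*Coordination.* Suppose that $Ey_i-\hat y_i$ is negligible, and that $g\circ E-f$ is negligible on a real ball of radius $s$ inside $B(y_i,\rho/2)$. This holds for $i=1$. Then $g\circ E-f$ is holomorphic on $B(y_i,3\rho/4)$, and by Proposition 1 it is negligible on $B(y_i,\rho/2)$.

If $|y_j-y_i|\le\rho/4$, then $Ey_j$ lies in the domain of $g$, and
$$|Ey_j-\hat y_j|\le L\,|g(Ey_j)-g(\hat y_j)|\le L\big(|g(Ey_j)-f(y_j)|+\sigma\big).$$
So the supposition passes from $i$ to $j$. The graph joining such pairs is connected, by statement 2 and the connectedness of $\Omega$. Its diameter is bounded, because alternate vertices of a shortest path are $\rho/4$-separated. Thus every sample is reached in boundedly many steps, and the balls $B(y_i,\rho/2)$ cover $\Omega$. □

### 3.2 Sample complexity

The lower bound needs more than a count of parameters, because the observations are exact and one of them can distinguish two given manifolds. We will shrink the configuration of the $y_i$ and bend the manifold so that no observation moves. This requires stable interpolation at random points.

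**Proposition 5.** *(Interpolation) Let $y_1,\dots,y_N$ be independent and uniform in a fixed cube $Q\subset\mathbb R^m$ of diameter at most $1$. With probability tending to $1$, there are polynomials $\ell_i$ with $\ell_i(y_j)=\delta_{ij}$, of degree $O(N^{1/m})$, whose coefficients are bounded by $\exp(O(N^{1/m}))$.*

*Proof.* We first split the points into separated classes, by a witness-tree count of the kind used to analyze hashing. Take the tree of dyadic subcubes of $Q$ down to the least depth $J$ with $2^{mJ}\ge C_0N$, where $C_0=e^22^{m+1}$. Let the points in turn occupy the smallest unoccupied cube containing them.

Suppose the root becomes occupied. Its connected component of occupied cubes has some size $t>J$. Each of the $t$ occupants lies in a cube of depth $J$ belonging to that component. For a given rooted subtree of size $t$, the probability that its cubes of depth $J$ contain $t$ points is at most $\binom Nt(t2^{-mJ})^t\le(e/C_0)^t$. There are at most $(e2^m)^t$ such subtrees, so the root is occupied with probability at most $2^{-J}$.

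Otherwise every point has its own cube. Sort the points by the depth $j$ of that cube and the parities of its position. This gives at most $2^m$ classes per depth, each separated by a distance $\delta$ proportional to $2^{-j}$. With probability tending to $1$, all pairwise distances also exceed $N^{-3}$.

For odd $n$, the function
$$\Big(\frac{\sin(n\arcsin|z|)}{n|z|}\Big)^{m+1}$$
is a polynomial in $z$. It equals $1$ at $0$ and is bounded by $\min(1,(n|z|)^{-m-1})$ for $|z|\le1$. If $n$ is a large multiple of $1/\delta$, its kernel matrix on a $\delta/2$-separated subset of $Q$ has absolute off-diagonal row sums at most $1/2$. So values in $\{0,1\}$ on such a set of samples are interpolated by a polynomial of degree $O(1/\delta)$ bounded by $2N$ on $Q$.

Fix $i$. From each class remove the point, if there is one, at distance less than $\delta/2$ from $y_i$. Interpolate $1$ at $y_i$ and $0$ on the rest of the class. Multiply these polynomials together, and include the factor $(y-y_j)\cdot(y_i-y_j)/|y_i-y_j|^2$ for each removed $y_j\ne y_i$.

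The product $\ell_i$ has degree $O(2^J)=O(N^{1/m})$ and is bounded on $Q$ by $\exp(O(\log^2N))$. Its coefficients exceed this bound by a factor at most exponential in the degree. □

**Theorem 4.** *(Optimality) For all $d,c\ge1$ there are $\rho_0,L_0,C$ and a cube $\Omega$ with the following property. Let $\rho\le\rho_0$, $L\ge L_0$ and $N\ge C$. For every estimator of the geodesic distance $|y_1-y_2|$ from $x_1,\dots,x_N$, there is a model, with $\mu$ uniform on $\Omega$, under which the error exceeds $\exp(-CN^{1/\tau})$ with probability at least $1/3$.*

*Proof.* Put $m=\tau$, and suppose first that $d=m$ and $D=D_0$. Use Proposition 3, and let $\omega$ be the $(r_0+2)$th power of the last coordinate. Let $\Omega=Q$ be a small closed real cube in $\Pi'$ on which $\omega\ne0$. For suitable $\rho_0,L_0$, the map $f[\psi]$ is admissible on $Q$ for all sufficiently small real $\psi$.

Let $\theta$ range over the polynomials of degree at most $C_1N^{1/m}$, with the Euclidean norm on their $O(N)$ coefficients. Put
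$$u_\theta=A(\omega\theta),\qquad f_\theta=f[\nu\cdot\partial_m^2u_\theta],\qquad\Lambda=\exp(C_2N^{1/m}),$$
where $C_1$ and then $C_2$ are chosen large. For $Y=(y_1,\dots,y_N)\in Q^N$, the data are $F_Y(\theta)=(f_\theta(y_i))_{i\le N}$. The map $F_Y$ is holomorphic and bounded by $\Lambda$ for $|\theta|\le1/\Lambda$, and $DF_Y(0)\theta=(u_\theta(y_i))_i$.

*A right inverse.* Suppose $Y$ satisfies Proposition 5, and take $\theta=\ell_i^{r_0+1}q$ with $\deg q\le r_0$. Then $u_\theta(y_j)=0$ for $j\ne i$. On $r_0$-jets at $y_i$, multiplication by $\omega\ell_i^{r_0+1}$ is a triangular matrix of fixed size. Its diagonal is bounded away from zero and its entries are at most $\exp(O(N^{1/m}))$.

By Proposition 3(b), we can therefore make $u_\theta(y_i)$ any unit vector with $|\theta|\le\exp(O(N^{1/m}))$. So $DF_Y(0)$ is onto, and its pseudoinverse $J_Y$ has norm at most $\Lambda$.

*Moving the points.* Obtain $Y'$ by contracting every $y_i$ toward the center of $Q$ by the factor $1-\Lambda^{-9}$. Then $|F_{Y'}-F_Y|\le\Lambda^{-8}$ for $|\theta|\le1/\Lambda$. For complex $|\theta|\le2\Lambda^{-5}$, consider the map
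$$z\mapsto z-F_{Y'}(\theta+J_Yz)+F_Y(\theta),\qquad|z|\le2\Lambda^{-8}.$$
Its value at $0$ has norm at most $\Lambda^{-8}$. Its derivative is $(DF_Y(0)-DF_{Y'}(\theta+J_Yz))J_Y$, which is $O(1/\Lambda)$ by Cauchy's estimates. So it has a unique fixed point $z(\theta)$, holomorphic in $\theta$ and real for real $\theta$. With $\theta'=\theta+J_Yz(\theta)$, we have
$$F_{Y'}(\theta')=F_Y(\theta),\qquad|\theta'-\theta|\le2\Lambda^{-7}.$$
Cauchy's estimates also give $\|\partial\theta'/\partial\theta-I\|\le2\Lambda^{-2}$ for $|\theta|\le\Lambda^{-5}$.

*Averaging.* Draw $\theta$ uniformly from the real ball of radius $\Lambda^{-5}$, independently of $Y$. Let $\mathcal G$ be the event that $Y$ satisfies Proposition 5, that $|\theta|\le\Lambda^{-5}-2\Lambda^{-7}$, and that $|y_1-y_2|-|y_1'-y_2'|>2\Lambda^{-10}$. Its probability tends to $1$.

On $\mathcal G$, the map $(Y,\theta)\mapsto(Y',\theta')$ is injective, stays in the support of the distribution, and preserves the data. By Fubini's theorem it multiplies probabilities by at least
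$$(1-\Lambda^{-9})^{mN}(1-2\Lambda^{-2})^{O(N)}=1-o(1).$$
An estimator with error at most $\Lambda^{-10}$ at a point of $\mathcal G$ has larger error at its image. So it achieves that accuracy with probability at most $1/2+o(1)$, and it fails with probability at least $1/3$ for some $\theta$.

For general $d$ and $D$, take the product of $f_\theta$ with the identity on a cube in $\mathbb R^{d-m}$, pad with zeros, and contract only the first $m$ coordinates. If these coordinates of $y_1$ and $y_2$ are at distance $a$, then $|y_1-y_2|$ decreases by at least $\kappa a^2\Lambda^{-9}$. Thus $\mathcal G$ still has probability tending to $1$, and the argument is unchanged. □

**Corollary 1.** *(Sample complexity) Let $\rho\le\rho_0$ and $L\ge L_0$. Consider the least $N\ge2$ for which some estimator, under every model, recovers $y_1,\dots,y_N$ to within $\varepsilon$ up to a Euclidean isometry with probability at least $3/4$. It is $\Theta(\log^\tau(1/\varepsilon))$ as $\varepsilon\to0$.*

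*Proof.* Choose a countable dense set among the tuples $(\hat y_i,g(\hat y_i))_{i\le N}$ with $g$ admissible, and output the first that is an $e^{-N}$-fit. This estimator is measurable, and Theorem 3 gives the upper bound. Coordinates determine distances and extra samples can be ignored, so Theorem 4 gives the lower bound. □

## 4 Examples

For a Swiss roll, or any flat hypersurface, $\tau=1$ in every dimension. Each coordinate function has a Hessian of rank at most one, so for $m=2$ one may take $R=\varphi_{11}\varphi_{22}-\varphi_{12}^2$. In the analytic class the error decays exponentially in $N$, also when the domain is perforated.

For large $d$, the exponent grows slowly with the codimension:

| $c$ | 1 | 2–3 | 4–6 | 7–10 | 11–15 | 46–55 |
|---|---|---|---|---|---|---|
| $\tau$ | 1 | 2 | 3 | 4 | 5 | 10 |

A product of $d$ planar quadrics lies in $\mathbb R^{2d}$. Allowing all admissible flat patches in that space gives $\tau=4$ for $d=10$ and $\tau=10$ for $d=50$. When $c=d\ge4$, the exponent exceeds Cartan's two variables, so the largest families are degenerate ones that his count omits. The exponent reaches $d$ exactly when $D>\binom{d+1}2$.

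Theorem 1 fails over the complex numbers. The map $y\mapsto(y,\varphi(y),\sqrt{-1}\,\varphi(y))$ satisfies (1) in codimension two for every function $\varphi$ of $d$ variables. No count of equations and unknowns that is valid over $\mathbb C$ can therefore give $\tau$. The sum of squares at the end of the proof is essential.

## 5 Discussion

Brand's exact recovery uses a flat model with finitely many parameters. This paper shows that the class of all smooth flat patches needs $\Theta(k^\tau)$ parameters at order $k$. Under the analytic bounds of Section 1, fitting that class attains the optimal order of sample complexity whenever the bounds admit the family of Theorem 4.

The proof of Theorem 1 uses compactness and gives no bound on the order of $R$. The constants are therefore not explicit, and they may grow quickly with $d$. We have not given an efficient way to compute a fit. Theorems 1 and 2 hold for smooth immersions, but the sampling theorems require analyticity.

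Flatness enters Theorem 1 through the fact that the vectors $f_{ij}$ are normal, which confines the linearized system to $m+c$ unknowns. We do not know whether the isometric immersions of an arbitrary analytic Riemannian metric also depend on functions of at most $\tau$ variables.
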